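# CRITICAL SAMPLING RATES FOR MULTIBAND REGRESSION FUNCTIONS UNDER A UNIFORM RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with spectrum in a union of $k$ intervals is observed with independent Gaussian errors at $n$ independent points uniformly distributed in $[-T,T]$. The sampling rate $n/(2T)$ is a fixed multiple $\lambda>1$ of the Landau rate, and the noise level $\sigma$ tends to zero at most polynomially fast in $n$. For bands of equal width, separated by gaps of at least $\lambda-1$ times that width, the minimax pointwise mean-square error over the unit ball of $L^2(\mathbb R)$ is shown to be $\sigma^{\min(2,kp)+o(1)}$, where $p$ solves $4\lambda\int_0^1x^p(1+x^2)^{-1}dx=\pi$. For sufficiently separated equal bands this gives the critical rate above which noise amplification is bounded. For band-pass spectra $\omega_1\le|\omega|\le\omega_2$ with $\omega_2\le 2.5\,\omega_1$ it is $\pi/(2\ln2)$ times the Landau rate. For arbitrary bands the same expression is a lower bound for the error, and its exponent is correct to first order as $\lambda\downarrow1$. The upper bounds also hold for long range dependent errors with polynomially decaying correlations.

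2020 *Mathematics Subject Classification*: 62G08, 94A20, 60F10, 31A15.

*Key words and phrases*: multiband function, random design, Landau rate, minimax risk, large deviations, Fekete points.

## 1. Introduction

A *multiband function* is a square integrable function whose Fourier transform vanishes outside a finite union $S$ of bounded intervals. We write $BL(S)$ for the space of these functions. Landau [10] proved that their stable recovery requires at least $|S|/(2\pi)$ samples per unit time. Well chosen deterministic points attain this rate [8], [9].

Recovery of band-limited functions from noisy samples was studied for fixed designs in [15], [16]. Popiński [17] treated a uniform random design, with a number of observations per unit time that tends to infinity. This raises the question of how many random observations per unit time are really needed. Landau's theory gives no answer, since a homogeneous Poisson set is almost surely not a set of stable sampling [2]. For one band, simulations in [13], [14] suggest that the mean-square error has a threshold well above the Nyquist rate. We determine such thresholds for multiband functions.

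Let $S$ be symmetric about the origin and consist of $k$ disjoint bands $[c_l-\pi w_l,c_l+\pi w_l]$, $w_l>0$, $l=1,\dots,k$. The Landau rate is $W=\sum_l w_l$. Put $w=\max_l w_l$, and let $2\pi\gamma$ be the smallest gap between two bands ($\gamma=\infty$ if $k=1$). Each $f\in BL(S)$ has an orthogonal decomposition

$$f(t)=\sum_{l=1}^ke^{ic_lt}f_l(t),\qquad f_l\in BL([-\pi w_l,\pi w_l]),\tag{1}$$

and $|f_l(t)|^2\le w_l\|f_l\|^2$, where $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

We observe

$$y_j=f(u_j)+\eta_j,\qquad j=1,\dots,n,$$

where $f$ belongs to the set $\mathcal F$ of real functions in $BL(S)$ with $\|f\|\le1$. The points $u_j$ are independent and uniform in $[-T,T]$. The errors are independent of these points and have mean zero and variance $\sigma^2$. Throughout, $T=T_n$ and $\sigma=\sigma_n$ satisfy

$$\frac n{2T}=\nu=\lambda W,\qquad \sigma\to0,\qquad \sigma\ge n^{-A},\tag{2}$$

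with fixed $\lambda>1$ and $A>0$. For independent Gaussian errors, let

$$R_n=\inf_{\tilde f}\sup_{f\in\mathcal F}E(\tilde f(0)-f(0))^2,$$

the infimum being over all estimators. Noise amplification is bounded when $R_n=O(\sigma^2)$.

The results are expressed through the function

$$q(p)=\frac4\pi\int_0^1\frac{x^p\,dx}{1+x^2}=\frac2\pi\int_0^\infty\frac{e^{-ps}}{\cosh s}\,ds,$$

which decreases from 1 to 0 on $[0,\infty)$. Define $p(\lambda)$ by $\lambda q(p(\lambda))=1$, and put $\lambda_k=1/q(2/k)$. Thus

$$\lambda_1=\frac{\pi}{4-\pi}\approx3.66,\qquad\lambda_2=\frac\pi{2\ln2}\approx2.27,\qquad\lambda_3\approx1.83,\qquad\lambda_k\downarrow1 .$$

We prove the following.

- For every $S$ with $k$ bands, $R_n\ge\sigma^{kp(\lambda)+o(1)}$. Hence no estimator has bounded noise amplification when $\lambda<\lambda_k$ (Theorem 2.1).
- For equal bands with $\gamma\ge(\lambda-1)w$, we have $R_n=\sigma^{\min(2,kp(\lambda))+o(1)}$ (Theorem 5.1). For equal bands with $\gamma>(\lambda_k-1)w$, the critical sampling rate is exactly $\lambda_kW$ (Corollary 5.1).
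- For every $S$, the exponent $kp(\lambda)$ is correct to first order as $\lambda\downarrow1$ (Theorem 5.2).

The single band is included for comparison. Our subject is the case $k\ge2$, where an observation constrains only one linear combination of the components $f_l$, so that one cannot simply count their zeros.

To define the estimator, let $K(t)=(2\pi)^{-1}\int_Se^{it\omega}d\omega$ be the reproducing kernel of $BL(S)$. For a finite set $X$ put

$$D_\sigma(X,x)=\min_{(a_u)}\Big\{\Big\|K(\cdot-x)-\sum_{u\in X}a_uK(\cdot-u)\Big\|^2+\sigma^2\sum_{u\in X}a_u^2\Big\}.\tag{3}$$

This quantity is at most $W$ and decreases as $X$ grows. For infinite $X$ we take the infimum over finite subsets. Fix $0<\beta<1$ and let $X_n$ be the set of design points in $[-n^\beta,n^\beta]$. We use the regularized least squares estimator

$$\hat f_n(x)=\sum_{u_j\in X_n}a_{u_j}y_j,\tag{4}$$

whose weights attain the minimum in $D_\sigma(X_n,x)$. The following properties are standard.

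**LEMMA 1.1.** *Let $X$ be finite.*

(a) *$D_\sigma(X,x)$ is the maximum of $|f(x)|^2\big/\big(\|f\|^2+\sigma^{-2}\sum_{u\in X}|f(u)|^2\big)$ over nonzero $f\in BL(S)$.*

(b) *Let $Y$ be a centred stationary Gaussian process with covariance $K$, observed on $X$ with independent $N(0,\sigma^2)$ errors. Then $D_\sigma(X,x)$ is the conditional variance of $Y(x)$.*

(c) *For uncorrelated errors and $f\in\mathcal F$, we have $E(\hat f_n(x)-f(x))^2\le ED_\sigma(X_n,x)$.*

*Proof.* Let $r$ be the function inside the norm in (3), taken at the minimum. Then $f(x)=\langle f,r\rangle+\sum a_uf(u)$. This gives (c) and, by the Cauchy–Schwarz inequality, one inequality in (a). The normal equations read $r(u)=\sigma^2a_u$, so equality holds for $f=r$. Finally, the expression minimized in (3) is the error of a linear predictor of $Y(x)$, which proves (b). ∎

We shall often use $g_0(x)=\operatorname{arcosh}(1/|x|)$, $0<|x|<1$. The set $\{g_0>s\}$ has length $2/\cosh s$, and hence

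$$\int_{-1}^1g_0=\pi,\qquad\int_{-1}^1(1-e^{-pg_0})=\pi pq(p),\qquad\int_{-1}^1\min(g_0,s)=2\arctan(\sinh s).\tag{5}$$

The letters $c,C$ denote positive constants which may change from line to line.

Section 2 contains the lower bound. Section 3 shows that random points of sufficient local density sample a multiband trigonometric polynomial with subexponential loss, except with superexponentially small probability. From this we derive the upper bound in Section 4. The two bounds are compared in Section 5, and dependent errors are treated in Section 6.

## 2. Lower bound for the mean-square error

A shortage of points in an interval allows a large multiband function to escape observation. We construct this function from a matrix Blaschke product of the kind introduced by Potapov [18]. For $a>1$ and a locally finite set $X$ put

$$Z_a=\pi Wa-\sum_{u\in X,\ |u|<a}g_0(u/a).$$

**LEMMA 2.1.** *There is $f\in BL(S)$, depending only on $X\cap(-a,a)$, such that*

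$$\sqrt w\,\|f\|\ge e^{Z_a/k}-2,\qquad\int_{|t|>a}|f|^2\le80ka,\qquad|f(u)|^2\le\frac{2ka}{a-|u|}\quad(u\in X,\ |u|<a).$$

*Proof.* Cut the plane along the real half-lines $|x|\ge a$, and let $\varrho(z)=\sqrt{a^2-z^2}$ have positive real part. Then $\operatorname{Re}\varrho(z)\le a+|\operatorname{Im}z|$. The function $\zeta(z)=z/(a+\varrho(z))$ maps the cut plane onto the unit disc, and $|\zeta(u)|=e^{-g_0(u/a)}$ for $u\in(-a,a)$.

Let $x_1,\dots,x_N$ be the points of $X\cap(-a,a)$, and let $\mathbf e(t)$ be the row vector $(e^{ic_lt})_l$. Define $k\times k$ matrix functions

$$M_0=\operatorname{diag}(e^{\pi w_l\varrho}),\qquad M_j=M_{j-1}\Big(I-\Pi_j+\frac{\zeta-\zeta(x_j)}{1-\zeta(x_j)\zeta}\,\Pi_j\Big),$$

where $\Pi_j$ is a rank one orthogonal projection satisfying $\mathbf e(x_j)M_{j-1}(x_j)(I-\Pi_j)=0$. The matrix $M=M_N$ has unitary boundary values on both sides of the cuts, and

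$$\mathbf e(x_j)M(x_j)=0\quad(j\le N),\qquad|\det M(0)|=e^{Z_a}.$$

Hence $|M(0)\mathbf v|\ge e^{Z_a/k}$ for some unit vector $\mathbf v$. Put $\varphi=2a(a+\varrho)^{-1}M\mathbf v$. All factors of $M$ after $M_0$ are contractions, so

$$|\varphi_l(z)|\le e^{\pi w_l(a+|\operatorname{Im}z|)}\min(2,2a/|z|).\tag{6}$$

On the cuts the boundary values $\varphi^\pm$ have length $2a/|x|$. Their difference $J=\varphi^+-\varphi^-$ therefore satisfies $\|J\|^2\le32a$. Let

$$\mathcal CJ(z)=\frac1{2\pi i}\int_{|x|>a}\frac{J(x)}{x-z}\,dx.$$

The function $\varphi-\mathcal CJ$ has the same boundary values $(f_1,\dots,f_k)$ from both half-planes. By (6) and the Paley–Wiener theorem for $H^2$, the spectrum of $f_l$ lies in both $[-\pi w_l,\infty)$ and $(-\infty,\pi w_l]$. Define $f$ by (1).

The boundary values of $\mathcal CJ$ have norm at most $\|J\|$, which gives the second inequality. By the Cauchy–Schwarz inequality, $|\mathcal CJ(u)|^2\le2a/(a-|u|)$ on $(-a,a)$. At the points $x_j$ this gives the third inequality. At $0$ it gives the first, since $w\|f\|^2\ge\sum_l|f_l(0)|^2$. ∎

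**LEMMA 2.2.** *If $X$ is a Poisson process on $\mathbb R$ of intensity $\nu=\lambda W$, $\lambda>1$, then $ED_\sigma(X,0)\ge\sigma^{kp(\lambda)+o(1)}$ as $\sigma\to0$.*

*Proof.* By (5),

$$a^{-1}\ln Ee^{pZ_a}=\pi p\,(W-\nu q(p)).$$

This strictly convex function vanishes at $0$ and at $p=p(\lambda)$, so its derivative $\kappa$ at $p(\lambda)$ is positive. Take $p=p(\lambda)$. Under the probability $e^{pZ_a}dP$, the points in $(-a,a)$ form a Poisson process of intensity $\nu e^{-pg_0(u/a)}\le\nu$, and $Z_a/a\to\kappa$ in probability as $a\to\infty$.

Fix $0<\varepsilon<\kappa/2$ and define $a$ by $(\kappa-2\varepsilon)a=k\ln(1/\sigma)$. Let $\mathcal A$ be the event that $|Z_a/a-\kappa|\le\varepsilon$, that $(-a,a)$ contains at most $4\nu a$ points, and that none of them has $|u|>a-1$. Its tilted probability is at least $e^{-2\nu}-o(1)$. Therefore $P(\mathcal A)\ge ce^{-p(\kappa+\varepsilon)a}$.

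Condition on a configuration in $(-a,a)$ belonging to $\mathcal A$, and take $f$ from Lemma 2.1. Then $\|f\|\ge c\sigma^{-1}e^{\varepsilon a/k}$. The conditional mean of $\sum_{|u|>a}|f(u)|^2$ is at most $80k\nu a$. So with conditional probability at least $1/2$ we have $\sum_{u\in X}|f(u)|^2\le Ca$. In that case Lemma 1.1(a) gives, for small $\sigma$,

$$\int_{-a}^aD_\sigma(X,x)\,dx\ge\frac{\|f\|^2-80ka}{\|f\|^2+Ca\sigma^{-2}}\ge\frac12.$$

By stationarity, $2a\,ED_\sigma(X,0)\ge P(\mathcal A)/4$. As $\varepsilon$ is arbitrary, the lemma follows. ∎

The function of Lemma 2.1 depends on the design, whereas the regression function must not. A Gaussian prior removes this dependence.

**THEOREM 2.1.** *For every symmetric spectrum with $k$ bands, under* (2) *and for large $n$,*

$$R_n\ge c\sigma^2\qquad\text{and}\qquad R_n\ge\sigma^{kp(\lambda)+o(1)}.$$

*Proof.* The functions $\pm\sigma K$ lie in $\mathcal F$ for large $n$, and their values at $0$ differ by $2\sigma W$. The Kullback–Leibler divergence between the two laws of the data is at most $2\nu W$. The two-point method gives the first bound.

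For the second, fix a small $\varepsilon>0$ and obtain $S'$ by removing length $\varepsilon$ from both ends of each band. Let $Y$ and $D'_\sigma$ be the objects of Lemma 1.1 for $S'$. Put $\phi(t)=(2\sin(\varepsilon t/2)/(\varepsilon t))^2$ and $f=\sigma^\varepsilon\phi Y$. The spectrum of $\phi$ is $[-\varepsilon,\varepsilon]$, so $f$ is a Gaussian element of $BL(S)$. Since $\|\phi Y\|$ has all moments, $P(f\notin\mathcal F)=O(\sigma^r)$ for every $r$.

Estimators may be truncated to $[-\sqrt W,\sqrt W]$ without increasing their risk on $\mathcal F$. Hence the Bayes risk for this prior is at most $R_n+O(\sigma^r)$ for every $r$.

As $|\sigma^\varepsilon\phi|\le1$, the observations can be simulated from $Y(u_j)+\eta_j$ by scaling and adding independent noise. By Lemma 1.1(b), the Bayes risk is at least $\sigma^{2\varepsilon}ED'_\sigma(\{u_1,\dots,u_n\},0)$. The design can be coupled with a Poisson process of intensity $\nu+\varepsilon$ which contains it, except with probability $e^{-cn}$. This probability is negligible by (2). Apply Lemma 2.2 and let $\varepsilon\to0$, using the continuity of $p(\lambda)$. ∎

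Since $t\phi(t)$ is square integrable, the total variation of the Fourier transform of $\phi Y$ also has all moments. Thus Theorem 2.1 remains true if $\mathcal F$ is restricted by a fixed positive bound on that variation. Bounded variation is the condition used for the convergence rates in [17].

## 3. Random sampling of multiband trigonometric polynomials

In this section we work on $\mathbb T=\mathbb R/\mathbb Z$ and write $e(x)=e^{2\pi ix}$.

Let $P$ be a trigonometric polynomial with frequencies in $[-b,b]$, and suppose $|P(y)|=\|P\|_\infty=1$. Then $|P(z)|\le e^{2\pi b|\operatorname{Im}z|}$. Cartan's minimum modulus theorem [11, Ch. I, Theorem 11] gives an absolute constant $C_0\ge e$ such that

$$\big|\{x\in[y-r,y+r]:|P(x)|<e^{-40brt}\}\big|\le C_0re^{-t}\qquad(r,t>0).\tag{7}$$

Let $\Gamma\subset\mathbb Z$ consist of at most $k$ blocks of consecutive integers and have $N\ge2$ elements. For $\mathbf z\in\mathbb T^N$ put $\Delta(\mathbf z)=\det(e(mz_j))_{j\le N,\,m\in\Gamma}$. We first show that points with a large determinant are evenly spread.

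**LEMMA 3.1.** *If $\varphi:\mathbb T\to[0,1]$ has Lipschitz constant $1/d$, then*

$$\Big|\sum_{j=1}^N\varphi(z_j)-N\int\varphi\Big|\le\Big(\frac kd\big[N\ln(ek^2N)-2\ln|\Delta(\mathbf z)|\big]\Big)^{1/2}+\frac{C\ln N}d.$$

*Proof.* Expand $\Delta$ along the blocks by Laplace's rule. There are at most $k^N$ terms. So for some partition of the points into groups of sizes $N_l$ we have $|\Delta|\le k^N\prod_lV_l$, where $V_l$ is the modulus of the Vandermonde determinant of the $l$th group.

Put $r=1-1/N$. We use $|1-e(x)|\le r^{-1/2}|1-re(x)|$ and expand the logarithm, obtaining

$$2\ln V_l\le N_l\ln(eN)-\sum_{m\ge1}\frac{r^m}m\Big|\sum_{z_j\text{ in group }l}e(mz_j)\Big|^2.$$

Let $s_m=\sum_{j\le N}e(mz_j)$. Summation over $l$ and the Cauchy–Schwarz inequality give

$$\sum_{m\ge1}\frac{r^m}m|s_m|^2\le k\big[N\ln(ek^2N)-2\ln|\Delta|\big].$$

The Abel mean $\varphi_r$ differs from $\varphi$ by at most $C\ln N/(Nd)$. Moreover,

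$$\Big|\sum_j\varphi_r(z_j)-N\int\varphi\Big|\le2\sum_{m\ge1}r^m|\hat\varphi(m)||s_m|,\qquad\sum_{m\ge1}m|\hat\varphi(m)|^2\le\frac{\|\varphi\|_2\|\varphi'\|_2}{4\pi}\le\frac1{4\pi d}.$$

Another use of the Cauchy–Schwarz inequality ends the proof. ∎

The next lemma is the main probabilistic step. Its point is that $R$ may be arbitrarily large.

**LEMMA 3.2.** *Fix $k$, $B,R,\varepsilon>0$ and $0<\theta<1$. There is $M$ such that the following holds for all large $N$ and all $\Gamma\subset[-BN,BN]$ as above. Divide $\mathbb T$ into $M$ equal arcs and draw $n_0\ge(1+\theta)N/M$ independent uniform points in each. Then, with probability at least $1-e^{-RN}$, there is $\mathbf z\in\mathbb T^N$ with $|\Delta(\mathbf z)|\ge e^{-\varepsilon N^2}$, all but at most $\theta N$ of whose entries are sample points.*

*Proof.* Start from a maximizer of $|\Delta|$ and call all its entries *free*. The maximum is at least 1, since $\int|\Delta|^2=N!$. We replace free entries by sample points one at a time, revealing a sample point only when it is used. Call an arc *full* once all its points have been used. Since $Mn_0>N$, some arc is always not full.

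At step $j=0,1,\dots$, choose a free entry $y$ and an arc that is not full, at the least possible distance $d_j$. Replace $y$ by a new sample point $u$ from that arc. Then maximize $|\Delta|$ again over the remaining free entries. All choices are made measurably. Stop when at most $\theta N$ free entries remain.

As a function of the replaced entry, $\Delta$ is a trigonometric polynomial $P$ with maximal modulus at $y$. Put

$$\zeta_j=\ln|P(y)/P(u)|\ge0,\qquad\kappa_j=1+Md_j,\qquad b_j=e+\frac M{N^2}\sum_{i<j}\zeta_i.$$

Before step $j$ we have $-\ln|\Delta|\le b_jN^2/M$. By (7) with $r=\kappa_j/M$,

$$\zeta_j\le\frac{40BN\kappa_j}M\big(\ln(C_0\kappa_j)+E_j\big),\tag{8}$$

where $E_j\ge0$ and $P(E_j>t\mid\text{past})\le e^{-t}$. The conditional mean of $e^{E_j/2}$ is at most 2. Hence

$$\sum_jE_j\le(2R+2)N\tag{9}$$

with probability at least $1-e^{-RN}$.

We claim that $\kappa_j\le C_1b_j$ for large $N$, where $C_1$ depends only on $k$ and $\theta$. We may assume $Md_j\ge4/\theta$. Consider the maximal runs of full arcs that contain a free entry. Each has length at least $2d_j$. On such a run let $\varphi$ be the minimum of 1 and the distance to the ends of the run divided by $d_j$. Put $\varphi=0$ elsewhere. Then $|\operatorname{supp}\varphi|\le2\int\varphi$, and $\varphi$ varies by at most $1/(Md_j)$ on an arc. So its sum over the used sample points is at least

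$$n_0M\Big(1-\frac2{Md_j}\Big)\int\varphi\ge N\int\varphi.$$

The free entries add at least $\theta N$. For fixed $M$ and large $N$, Lemma 3.1 now yields

$$\tfrac14\theta^2N^2d_j\le k\big[N\ln(ek^2N)+2b_jN^2/M\big]\le3kb_jN^2/M,$$

which proves the claim.

By the claim and (8),

$$b_{j+1}-b_j\le\frac{C_2}N(1+E_j)\,b_j\ln b_j,$$

with $C_2$ independent of $M$. By concavity, $\ln\ln b_j$ increases at step $j$ by at most $C_2(1+E_j)/N$. On the event (9), the final value of $b_j$ is thus at most $b_*=\exp\exp(C_2(2R+3))$. It suffices to take $M\ge b_*/\varepsilon$. ∎

**LEMMA 3.3.** *Let $\Sigma$ be a union of at most $k$ compact intervals, and let $\rho'>|\Sigma|$ and $\delta>0$. There is $\theta>0$ such that for every $R>0$ one can find $M$ with the following property. Let $X$ be a homogeneous Poisson process on $\mathbb T$, of any intensity, with counts $n_1,\dots,n_M$ in $M$ equal arcs. For all large $\ell$, the probability that both of the following occur is at most $e^{-R\ell}$:*

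(i) *$\sum_{j\le M}(\rho'\ell/M-n_j)_+\le\theta\ell$;*

(ii) *some trigonometric polynomial $P\ne0$ with frequencies in $\ell\Sigma$ satisfies $|P|\le e^{-\delta\ell}\|P\|_\infty$ on $X$.*

*Proof.* We first find $\alpha>0$ such that

$$\|PQ\|_\infty\ge e^{-\delta\ell/2}\|P\|_\infty\|Q\|_\infty\tag{10}$$

whenever $P$ has frequencies in $\ell\Sigma$ and $Q$ has frequencies in $[0,\alpha\ell]$. Normalize both norms to 1. By (7) with $t=\ln C_0$ and a small $r=r(\Sigma,\delta)$, we have $|P|\ge e^{-\delta\ell/4}$ on a set of measure at least $r$. By (7) applied to $Q$ on a whole period, the set where $|Q|<e^{-\delta\ell/4}$ has measure less than $r$ if $\alpha$ is small. This proves (10).

Decrease $\alpha$ so that $\Sigma'=\Sigma+[0,\alpha]$ has measure less than $\rho'$, and put $\theta=\alpha/8$. Let $\Gamma=\mathbb Z\cap\ell\Sigma'$, so that $N\sim|\Sigma'|\ell$.

Condition on counts satisfying (i). By discarding surplus points and adding at most $\theta\ell+M$ independent ones, we obtain exactly $\lceil\rho'\ell/M\rceil$ independent uniform points in each arc. Apply Lemma 3.2, with its parameter $\theta$ small and its parameter $R$ large. For any prescribed $\varepsilon>0$ and a suitable $M$, except with probability $e^{-R\ell}$, we get $\mathbf z$ with $|\Delta(\mathbf z)|\ge e^{-\varepsilon N^2}$ and with at most $\alpha\ell/2$ entries outside $X$.

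Suppose that (ii) also holds. The products $PQ$ which vanish at the entries outside $X$ form a space of dimension at least $\alpha\ell/2$, with frequencies in $\Gamma$. By (10), the matrix $(e(mz_j))$ has norm at most $Ne^{-\delta\ell/2}$ on the coefficient vectors of this space. All its singular values are at most $N$. Therefore

$$|\Delta(\mathbf z)|\le N^Ne^{-\alpha\delta\ell^2/4},$$

which is a contradiction for small $\varepsilon$ and large $\ell$. ∎

## 4. Upper bound for the mean-square error

For $\rho\ge0$ let $\tau_0(\rho)$ be the unique $t\le w$ with $\sum_l(w_l-t)_+=\rho$. Put

$$\tau(\rho)=\max(\tau_0(\rho),-\gamma),\qquad h(\rho)=\rho\ln\frac\rho\nu-\rho+\nu,\qquad\Phi(s)=\sup_{\rho\ge0}\,[s\tau(\rho)-h(\rho)]\quad(s\ge0).$$

Since $\tau$ is nonincreasing, the supremum can be restricted to $\rho\le\nu$. Thus $\Phi$ is convex and Lipschitz. It satisfies $\Phi(0)=0$, $\Phi'(0)=\tau(\nu)<0$ and $\Phi(s)\ge sw-\nu$. Consequently, the equation

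$$\int_{-1}^1\Phi(pg_0(x))\,dx=0\tag{11}$$

has a unique positive root $p_*$, and the integral is negative for $0<p<p_*$. We shall show that the estimator (4) attains every exponent below $\min(2,p_*)$.

We begin with an extremal property of $g_0$, which is the restriction to $(-1,1)$ of the Green function of the plane cut along $|x|\ge1$. For the classical potential theory used here, see [20].

**LEMMA 4.1.** *Let $E\subset\mathbb R\setminus\{0\}$ consist of the half-lines $|x|\ge r$ and finitely many nondegenerate closed intervals. Let $g$ be the Green function of $\mathbb C\setminus E$ with pole at $0$, extended by zero to $E$. Then, for $p>0$,*

$$\int_{\mathbb R}\Phi(pg)\,dx\le\frac1\pi\int_{-1}^1\Phi(pg_0)\,dx\int_{\mathbb R}g\,dx.$$

*Proof.* We have $\Phi(t)=\Phi'(\infty)t-\int\min(t,s)\,d\Phi'(s)$. By (5), it is enough to prove

$$\int_{\mathbb R}\min(g,s)\,dx\ge\frac2\pi\arctan(\sinh s)\int_{\mathbb R}g\,dx\qquad(s>0).\tag{12}$$

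Let $\psi(t)=\max(-s,\min(t,s))$. Let $\Psi$ be the bounded harmonic function in the strip $0<\operatorname{Im}\zeta<\pi$ with boundary values $\psi(\operatorname{Re}\zeta)$. The Poisson formula for the strip reads

$$\Psi(t+i\vartheta)=\mathrm E\,\psi(t+V_\vartheta),\qquad V_\vartheta=\operatorname{arsinh}(V\sin\vartheta),$$

where $V$ is a standard Cauchy variable. For $t\ge0$ we have $\psi(t+v)+\psi(t-v)\le2\psi(t)$, and so $\Psi(t+i\vartheta)\le\psi(t)$. Since $\mathrm E\,\psi(V_\vartheta)=0$, we also have, for $0\le t\le s$,

$$\Psi(t+i\vartheta)\ge t\,P(|V_\vartheta|\le s-t)\ge\frac{2t}\pi\arctan(\sinh(s-t)).\tag{13}$$

After the inversion $z\mapsto1/z$, the function $g$ is an equilibrium potential. That is, $g(z)=\text{const}+\int\ln|x-1/z|\,d\mu_0(x)$ for a probability measure $\mu_0$ on $\mathbb R$. Hence in the upper half-plane $g=\operatorname{Re}\tilde g$, where $\tilde g$ is analytic and $0<\operatorname{Im}\tilde g<\pi$. The bounded harmonic function $\Psi\circ\tilde g$ is at most $\min(g,s)$, so

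$$\pi y\,\Psi(\tilde g(iy))\le\int_{\mathbb R}\min(g,s)\,dx\qquad(y>0).$$

Also $g$ is the Poisson integral of its boundary values, so $\pi yg(iy)\to\int g\,dx$ as $y\to\infty$. Now (13) gives (12). ∎

Let $X$ be a Poisson process of intensity $\nu$, and fix an integer $m\ge1$. For $f$ as in (1) write $f^*=\max_l|f_l|$. Let $\mathcal E_L$ be the event that some $f\in BL(S)$ satisfies

$$f^*(t)\le(2+|t|)^m\ \text{ on }\mathbb R,\qquad\max_{|t|\le1}f^*(t)\ge1,\qquad|f|\le e^{-L}\ \text{ on }X\cap[-L^2,L^2].\tag{14}$$

This event is an analytic set, so it is measurable for the completed probability.

To estimate $P(\mathcal E_L)$ we first discard some negligible events. Put $\xi_L=L^{-1}\sum_{u\in X}\delta_{u/L}$. The measures $\xi$ with $\xi((-j,j))\le Cj$ for all integers $j\ge1$ form a vaguely compact set $\mathcal K$. For large $C$, Chernoff's bound gives $P(\xi_L\notin\mathcal K)=O(e^{-p_*L})$.

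Enumerate the quadruples $(\Sigma,\rho',\delta,J)$, where the first three entries are as in Lemma 3.3, $J$ is a bounded interval, and all numbers and endpoints are rational. For each of them, map $LJ$ affinely onto $[-1/2,1/2)=\mathbb T$ and apply Lemma 3.3 with $\ell=L|J|$ and $R=(p_*+1)/|J|$. The resulting exceptional event has probability at most $e^{-(p_*+1)L}$ once $L$ passes some threshold.

Let $\mathcal G_L$ be the event that $\xi_L\in\mathcal K$ and that no exceptional event occurs whose index and threshold are both at most $L$. Then

$$P(\mathcal G_L^c)=O(e^{-p_*L}).\tag{15}$$

Now take any sequence $L\to\infty$ and configurations in $\mathcal E_L\cap\mathcal G_L$ for which $\xi_L$ converges vaguely to a measure $\rho(x)\,dx$. With the corresponding functions from (14), and $z=x+iy$, put

$$v_L(z)=\max_l\big\{L^{-1}\ln|f_l(Lz)|+\pi(w-w_l)|y|\big\}.$$

These functions are subharmonic. By the Phragmén–Lindelöf principle and (14),

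$$v_L(z)\le\pi w|y|+\frac mL\ln(4+2L|z|),\qquad\max_{|x|\le1/L}v_L(x)\ge0.$$

We use the following facts [7, Theorems 3.2.12 and 3.2.13]. A sequence of subharmonic functions which is locally bounded above, and does not tend to $-\infty$ locally uniformly, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. If $v_j\to v$ in this sense, then

$$\limsup_j\sup_Q(v_j-\varphi)\le\sup_Q(v-\varphi),\qquad\int_Jv_j\,dx\to\int_Jv\,dx,\tag{16}$$

for every compact set $Q$, continuous function $\varphi$ and segment $J$.

Passing to a subsequence, we thus have $v_L\to v$, with $v\le\pi w|y|$ and $v(0)=0$. Let $\mu$ be the Riesz measure of $v$, that is, its Laplacian divided by $2\pi$. Let $b(x)\,dx$ be the part of $\mu$ that is absolutely continuous with respect to length on $\mathbb R$.

The next lemma rests on the observation that, near the point $Lx$, the $l$th component of $f$ behaves like a function with parameter $(w_l-w+b(x))_+$ in place of $w_l$. All bands shrink or widen by the same amount. This is the source of the factor $k$ in the exponent.

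**LEMMA 4.2.** *For almost every real $x$ with $v(x)>-1$, we have $w-b(x)\le\tau(\rho(x))$.*

*Proof.* By the differentiation theorem for Radon measures, almost every $x_0$ is a Lebesgue point of $\rho$ and $b$ at which $\mu-b\,dx$ gives mass $o(s)$ to the disc of radius $s$. Fix such a point with $v(x_0)>-1$. Put $b_0=b(x_0)$ and $t=w-b_0$, and suppose that $t>\tau(\rho(x_0))$. Then

$$t>-\gamma,\qquad\sum_l(w_l-t)_+<\rho(x_0).$$

Let $B_l$ be the closed interval with centre $c_l/(2\pi)$ and length $(w_l-t)_+$. These intervals are disjoint. Choose a rational $\alpha\in(0,1)$, disjoint rational intervals $\Sigma_l\supset B_l+[-\alpha,\alpha]$, and a rational $\rho'$, so that $\Sigma=\bigcup_l\Sigma_l$ satisfies $|\Sigma|<\rho'<\rho(x_0)$. Put $\delta=\alpha/16$ and $\varepsilon=\alpha/100$, and take $\theta$ from Lemma 3.3. We shall find a rational interval on which both (i) and (ii) of that lemma hold for all large $L$, contrary to the definition of $\mathcal G_L$.

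*Step 1: the local form of $v$.* Let $s\to0$ through the numbers $1/j$. Choose rational $x_s$ with $|x_s-x_0|\le s^2$. Restrict $\mu/s$ to the unit disc about $x_0$, and let $\mu_s$ be its image under $\zeta\mapsto(\zeta-x_s)/s$. Then $\mu_s\to b_0\,dx$ vaguely, and $\mu_s(\{|\zeta|\le r\})\le Cr$ for $r\ge1$. Define

$$\Lambda(z,\zeta)=\begin{cases}\ln|z-\zeta|,&|\zeta|\le4,\\ \ln|1-z/\zeta|+\operatorname{Re}(z/\zeta),&|\zeta|>4.\end{cases}$$

By the Riesz decomposition, on $|z|<3$ the function $v(x_s+sz)/s$ is the sum of $\int\Lambda(z,\zeta)\,d\mu_s(\zeta)$, a real affine function, and a term $O(s)$. Since $\Lambda=O(|\zeta|^{-2})$ at infinity, the integral converges in $L^1(\{|z|<3\})$ to

$$b_0\int_{\mathbb R}\Lambda(z,\zeta)\,d\zeta=\pi b_0|y|+\text{const}.$$

So there are complex polynomials $A_s$ of degree at most one with

$$V_s(z):=\frac{v(x_s+sz)-\operatorname{Re}A_s(z)}s\to\pi b_0|y|\quad\text{in }L^1(\{|z|<3\}).$$

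Upper semicontinuity and the submean inequality show that $v(x_s+sz)\to v(x_0)$ in $L^1_{\rm loc}$. Hence $\operatorname{Re}A_s\to v(x_0)$ uniformly on $|z|\le3$.

Let $J$ be the interval with centre $x_s$ and length $s$. Define $V_{s,L}$ as $V_s$, with $v_L$ in place of $v$. Applying (16) twice, we can fix $s$ so small that, for all large $L$,

$$V_{s,L}\le\pi b_0|y|+\varepsilon\ \text{ on }|z|\le2,\qquad\max_{|x|\le\varepsilon}V_{s,L}(x)\ge-\varepsilon.\tag{17}$$

We may also require

$$1+\operatorname{Re}A_s\ge\alpha s\ \text{ on }|z|\le2,\qquad\int_J(\rho'-\rho)_+\,dx<\theta s.\tag{18}$$

Put $\ell=sL$. Since $\xi_L\to\rho\,dx$, the last inequality gives (i) for large $L$, whatever the value of $M$.

*Step 2: construction of the polynomial.* Define

$$H_l(z)=e^{ic_l(Lx_s+\ell z)}f_l(Lx_s+\ell z)\,e^{-LA_s(z)-\alpha\ell z^2}\cos\pi z.$$

By (17), for $|z|\le2$,

$$|H_l(z)|\le|\cos\pi z|\exp\big(\ell\,[\pi(w_l-t)_+|y|-c_ly-\alpha(x^2-y^2)+\varepsilon]\big).$$

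Let $j$ be an integer at distance $d\ge\alpha\ell$ from $\ell B_l$. In the integral $\int_{-1/2}^{1/2}H_l(x)e(-jx)\,dx$, replace the segment by the other three sides of a rectangle of height $1/4$. Take the rectangle below the axis if $j$ lies to the right of $\ell B_l$, and above it otherwise. On the vertical sides $|\cos\pi z|\le C|y|$. The integral is therefore bounded in modulus by

$$Ce^{\varepsilon\ell}\big(e^{\alpha\ell/16-\pi d/2}+d^{-2}e^{-3\alpha\ell/16}\big).$$

The function $H_l$ vanishes at $\pm1/2$, so it is continuous on $\mathbb T$. Let $P_l$ be the part of its Fourier series with frequencies in $\ell\Sigma_l$. Summing the above bounds, we get

$$\|H_l-P_l\|_\infty\le Ce^{(\varepsilon-\alpha/8)\ell}.\tag{19}$$

Put $P=\sum_lP_l$. By the second part of (17) and by (19), some $l$ satisfies $\|P_l\|_\infty\ge\frac14e^{-2\varepsilon\ell}$. The $P_l$ have disjoint sets of $O(\ell)$ frequencies, so for large $L$,

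$$\|P\|_\infty\ge\|P_l\|_2\ge e^{-3\varepsilon\ell}.$$

At the rescaled sample points, (14) and (18) give $|\sum_lH_l|\le e^{-\alpha\ell}$. By (19), at these points

$$|P|\le Ce^{(\varepsilon-\alpha/8)\ell}\le e^{-\delta\ell}\|P\|_\infty.$$

This is (ii), and we have the required contradiction. ∎

**LEMMA 4.3.** *For every fixed $m$, we have $\limsup_{L\to\infty}L^{-1}\ln P(\mathcal E_L)\le-p_*$.*

*Proof.* For continuous $\varphi$ of compact support,

$$L^{-1}\ln E\exp\Big(L\int\varphi\,d\xi_L\Big)=\nu\int(e^\varphi-1)\,dx.$$

The Legendre transform of this functional is the relative entropy $I(\xi)$. It equals $\int h(\rho)\,dx$ if $\xi=\rho\,dx$, and is infinite otherwise. By [5, Theorem 4.5.3], every vaguely compact set $\mathcal C$ satisfies

$$\limsup_{L\to\infty}L^{-1}\ln P(\xi_L\in\mathcal C)\le-\inf_{\mathcal C}I.$$

Let $\mathcal C_j$ be the closure of the set of values of $\xi_L$ on $\mathcal E_L\cap\mathcal G_L$, over all $L\ge j$. These sets are compact and decreasing, and $I$ is lower semicontinuous. In view of (15), it suffices to prove $I\ge p_*$ on their intersection. So let $\xi=\rho\,dx$ be a limit as above with $I(\xi)<\infty$, and let $v,\mu,b$ be associated with it.

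Fix $0<p<p_*$ and $0<\varepsilon<1$. The set $U=\{x\in\mathbb R:v(x)<-1+\varepsilon\}$ is open and does not contain $0$. Let $E_0$ be a finite union of nondegenerate closed intervals in $U\cap(-r,r)$, and put $E=E_0\cup\{|x|\ge r\}$. Let $g(\cdot,\cdot)$ be the Green function of $\mathbb C\setminus E$, let $g=g(0,\cdot)$, and let $\omega_0$ be the harmonic measure of $E_0$ at $0$. The function

$$v(z)-\pi w|y|-w\int_{\mathbb R}g(z,x')\,dx'$$

is subharmonic in $\mathbb C\setminus E$, with Riesz measure $\mu$. It is nonpositive, and its upper limits on $E_0$ are at most $-1+\varepsilon$. Since $v(0)=0$, its Riesz representation at $0$ gives

$$(1-\varepsilon)\omega_0\le w\int g\,dx-\int g\,d\mu\le\int g\,(w-b)\,dx.$$

Almost everywhere outside $U$, Lemma 4.2 and the definition of $\Phi$ give $pg(w-b)\le h(\rho)+\Phi(pg)$. On $U$ we have $pg(w-b)\le\Phi(pg)+Cg$, because $\Phi$ is Lipschitz. By Lemma 4.1 and $p<p_*$,

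$$p(1-\varepsilon)\omega_0\le I(\xi)-c\int_{\mathbb R}g\,dx+C\int_Ug\,dx,$$

with $c,C>0$ independent of $E$.

If $U$ were empty, this would give $c\pi r\le I(\xi)$ for all $r$, which is impossible. So we may require $E_0$ to contain a fixed interval. Then $\omega_0\to1$ as $r\to\infty$, uniformly in $E_0$, by the recurrence of planar Brownian motion. For fixed $r$, we have $g\le g_0(\cdot/r)$ and $g=0$ on $E_0$. Hence $\int_Ug\,dx\to0$ as $E_0$ exhausts $U\cap(-r,r)$. It follows that $I(\xi)\ge p(1-\varepsilon)$, and so $I(\xi)\ge p_*$. ∎

**THEOREM 4.1.** *Let $S$ be any symmetric spectrum with $k$ bands, let* (2) *hold, and let the errors be uncorrelated. Then for every $0<p<p_*$ the estimator* (4) *satisfies*

$$\sup_{f\in\mathcal F}E(\hat f_n(0)-f(0))^2\le ED_\sigma(X_n,0)=O(\sigma^{\min(2,p)}).$$

*Proof.* The first inequality is Lemma 1.1(c). By increasing $p$ slightly we may assume $p\ne2$. Choose $m>\max(1/p,A/\beta)$.

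Suppose that $D_\sigma(X_n,0)>k^2\sigma^2e^{2L}$, where $L\ge1$. By Lemma 1.1(a) there is $f$ with $\|f\|\le1$, $|f|\le\sigma$ on $X_n$, and $f^*(0)>\sigma e^L$. Let $x_0$ maximize $f^*(x)(1+|x|)^{-m}$, and let $j$ be $x_0$ rounded towards zero. With $L_j=L+m\ln(1+|j|)$ we have

$$\sigma e^{L_j}\le f^*(x_0)\le\sqrt W,\qquad f^*(j+t)\le f^*(x_0)(2+|t|)^m.$$

Thus $f(j+\cdot)/f^*(x_0)$ shows that $X_n-j$ belongs to $\mathcal E_{L_j}$. The first inequality and (2) also give $|j|+L_j^2\le n^\beta\le T/2$ for large $n$.

The law of the design in $[-T/2,T/2]$ has a bounded density with respect to the Poisson law of intensity $\nu$. Indeed, this density is at most the largest atom of the Poisson distribution with mean $n/2$, divided by $e^{-n}n^n/n!$. By Lemma 4.3 and stationarity,

$$P\big(D_\sigma(X_n,0)>k^2\sigma^2e^{2L}\big)\le C\sum_{j\in\mathbb Z}e^{-pL_j}\le Ce^{-pL}.$$

Since $D_\sigma\le W$, integration gives

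$$ED_\sigma(X_n,0)\le C\sigma^2\Big(1+\int_1^{\ln(\sqrt W/\sigma)}e^{(2-p)L}\,dL\Big)=O(\sigma^{\min(2,p)}).\qquad∎$$

## 5. Exact convergence rates and the critical sampling rate

For separated bands of equal width, the bounds of Theorems 2.1 and 4.1 coincide.

**THEOREM 5.1.** *Let* (2) *hold, let $w_1=\dots=w_k=w$, and let $\gamma\ge(\lambda-1)w$. Then*

$$R_n=\sigma^{\min(2,\,kp(\lambda))+o(1)},$$

*and the estimator* (4) *attains this rate.*

*Proof.* Here $\tau_0(\rho)=(W-\rho)/k$, and $\tau_0(\nu)=-(\lambda-1)w\ge-\gamma$. So $\tau=\tau_0$ on $[0,\nu]$. The supremum defining $\Phi(s)$ is attained at $\rho=\nu e^{-s/k}$ and equals

$$\Phi_0(s)=sW/k-\nu(1-e^{-s/k}).$$

By (5),

$$\int_{-1}^1\Phi_0(pg_0)\,dx=\frac{\pi pW}k\big(1-\lambda q(p/k)\big).\tag{20}$$

Hence $p_*=kp(\lambda)$, and Theorems 2.1 and 4.1 apply. ∎

**COROLLARY 5.1.** *Let* (2) *hold, let the bands have equal width, and let $\gamma>(\lambda_k-1)w$.*

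(a) *If $\lambda>\lambda_k$, then $c\sigma^2\le R_n\le C\sigma^2$ for large $n$.*

(b) *If $1<\lambda<\lambda_k$, then $R_n=\sigma^{kp(\lambda)+o(1)}$ with $kp(\lambda)<2$, so that $R_n/\sigma^2\to\infty$.*

*Proof.* Since $kp(\lambda_k)=2$, part (b) follows from Theorem 5.1. The substitution $\rho=\nu r$ shows that $\Phi$ is nonincreasing in $\nu$. So $p_*$ is nondecreasing in $\lambda$. It equals $kp(\lambda)>2$ for $\lambda$ slightly above $\lambda_k$, and hence exceeds 2 for all $\lambda>\lambda_k$. Theorems 2.1 and 4.1 give (a). ∎

For the band-pass spectrum $\omega_1\le|\omega|\le\omega_2$, the gap condition holds whenever $\omega_2\le2.5\,\omega_1$. The critical rate is then

$$\lambda_2W=\frac{\omega_2-\omega_1}{2\ln2}$$

observations per unit time, whatever the carrier frequency. For $k\ge3$ equal bands, it suffices that the gaps be as wide as the bands.

Near the Landau rate no condition on widths or gaps is needed. Let $G=0.9159\ldots$ be Catalan's constant.

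**THEOREM 5.2.** *Fix any symmetric spectrum with $k$ bands. The lower and upper limits of $\ln R_n/\ln\sigma$, as $n\to\infty$ under* (2), *are both equal to*

$$(1+o(1))\,\frac{\pi k}{4G}\,(\lambda-1)\qquad\text{as }\lambda\downarrow1.$$

*Proof.* Since $q'(0)=-4G/\pi$, we have $p(\lambda)\sim\pi(\lambda-1)/(4G)$. Theorem 2.1 gives the upper estimate.

On a fixed neighbourhood of $W$ we have $\tau(\rho)=(W-\rho)/k$. For $\lambda$ near 1, the function $h$ is bounded away from zero outside this neighbourhood. So there is $s_0>0$, independent of such $\lambda$, for which the supremum defining $\Phi(s)$ is attained in the neighbourhood when $s\le s_0$. Thus $\Phi\le\Phi_0$ on $[0,s_0]$. Both functions are uniformly Lipschitz and vanish at $0$, so $\Phi(s)\le\Phi_0(s)+Cs^3$ for all $s\ge0$.

Fix $0<\varepsilon<1$ and take $p=(1-\varepsilon)\pi k(\lambda-1)/(4G)$. By (20), the integral in (11) is at most

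$$\frac{\pi pW}k\big(-\varepsilon(\lambda-1)+O((\lambda-1)^2)\big)+Cp^3,$$

which is negative for $\lambda$ near 1. Hence $p<p_*$, and Theorem 4.1 gives the lower estimate. ∎

## 6. Estimation under dependent observation errors

Under a random design, neighbouring observation points carry unrelated indices. For this reason slowly decaying correlations do not affect our upper bounds.

**THEOREM 6.1.** *Suppose that* (2) *holds and $|E\eta_i\eta_j|\le H\sigma^2|i-j|^{-\beta}$ for $i\ne j$, where $H>0$ and $0<\beta<1$ are fixed. Then the estimator* (4), *defined with this $\beta$, satisfies*

$$\sup_{f\in\mathcal F}E(\hat f_n(0)-f(0))^2=O(\sigma^{\min(2,p)})\qquad\text{for every }0<p<p_*.$$

*Proof.* Let $\bar r$ be the average of $E\eta_i\eta_j$ over $i\ne j$. Then $|\bar r|\le C\sigma^2n^{-\beta}$. Given the unordered design, the labels of its points form a uniform random permutation. So the conditional variance of $\hat f_n(0)$ is

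$$\sigma^2\sum_ua_u^2+\bar r\sum_{u\ne u'}a_ua_{u'}\le\big(1+Cn^{-\beta}\#X_n\big)\,\sigma^2\sum_ua_u^2.$$

The bias is unchanged, so the conditional mean-square error is at most $(1+Cn^{-\beta}\#X_n)D_\sigma(X_n,0)$. We have $\#X_n\le4\nu n^\beta$ except with probability $e^{-cn^\beta}$. The exceptional event contributes $O(ne^{-cn^\beta})=o(\sigma^2)$, and Theorem 4.1 completes the proof. ∎

## 7. Conclusions

For deterministic sampling, the rate needed for stable recovery depends only on the measure of the spectrum. For a uniform random design it also depends on the number of bands. For sufficiently separated equal bands, the cost of randomness is exactly the factor

$$\lambda_k=1+\frac{8G}{\pi k}+O(k^{-2}).$$

The results of [15]–[17] concern a fixed noise level and a sampling rate tending to infinity, so their rates in $n$ cannot be compared directly with ours. We have kept the design of [17] and held the sampling rate fixed. In this regime long range dependence leaves the upper bounds unchanged, whereas it slows the rates obtained in [16], [17].

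The closest earlier work known to us is that of Nordio, Chiasserini and Viterbo [13], [14], on trigonometric polynomials with a single band. From simulations they inferred a power law for the small eigenvalues of the sampling matrix. They also inferred that the least squares error diverges when the ratio of harmonics to samples exceeds about $0.35$. The corresponding ratio in our nonperiodic model is $1/\lambda_1\approx0.273$. Tucci and Whiting [21] bounded the least singular value of square random Vandermonde matrices. The random sampling theorems in [3], and in [1] for multiband spectra, give sufficient conditions with logarithmic oversampling. None of these works derives a critical rate or an exact error exponent.

Several ideas in the proofs come from elsewhere. The search for the least costly fluctuation of a Poisson set is familiar from Lifshitz tails and the work of Donsker and Varadhan [6]. Rakhmanov [19] used potential theory to estimate polynomials that are bounded on a discrete set. The connection between Fekete points and sampling densities appears in [12]. Lemma 3.1 is a discrepancy bound of Erdős–Turán type, and Lemma 4.1 was suggested by the inequality of Deift and Simon [4]. The steps that make several bands tractable are the replacement procedure of Lemma 3.2 and the common change of band widths in Lemma 4.2.

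For unequal or closely spaced bands we have only shown that the exponent lies between $\min(2,p_*)$ and $\min(2,kp(\lambda))$. We have not decided whether $R_n/\sigma^2$ is bounded at $\lambda=\lambda_k$ in Corollary 5.1, or whether $\lambda>\lambda_1$ is sufficient for every spectrum.
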